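# True Parameters and the Range of Pseudo-True Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a misspecified minimum distance model, each way of weighting the moments defines a different pseudo-true value. We ask how likely it is that the true parameter is one of them. In a linear model with $k$ moments and $p$ parameters, the range of pseudo-true values for a scalar target covers the truth with ex-ante probability at least $1-2^{-(k-p)}$, provided any $p$ moments identify the target. The bound is sharp, and holds under every prior that is rotation-invariant for some diagonal weighting matrix, known or not. Five over-identifying restrictions thus give more than 96% coverage, whatever the number of nuisance parameters. We also find the exact worst-case coverage of every proportional enlargement of the range. For arbitrary Jacobians and sign-symmetric priors, non-coverage is exponentially small in the number of moments one must drop to lose identification.

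Keywords: Model Misspecification, Pseudo-True Values, Weighting Matrices, Robustness Checks

JEL Codes: C10, C12, C52

## 1 Introduction

Researchers who fit an over-identified model must decide how much weight to give each moment. They often use the identity matrix, inverse variances, or weights chosen by hand (Andrews, Chen, and Tecchio, 2025). When the model is misspecified this choice determines the estimand, or pseudo-true value. A common response is to check whether a conclusion survives other choices of weights or moments. It is not clear what such a check establishes, since the pseudo-true values could all err in the same direction.

Andrews, Barnhard, and Carlson (2026, henceforth ABC) give a framework in which this concern can be quantified. They connect minimum distance methods to priors under which misspecification is rotation-invariant in the norm set by the weighting matrix. They then construct an interval around the pseudo-true value that has exact ex-ante coverage for the true parameter under all such priors. The guarantee applies to readers whose beliefs agree with the researcher's weights. For a reader who would weight the moments differently, coverage can be arbitrarily close to zero.

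This paper considers an audience whose members each have a prior of the kind ABC study, but for their own diagonal weighting matrix. Each member has their own pseudo-true value. We ask how likely it is that the range of these values contains the truth.

With one parameter the answer is elementary. The range misses only if all $k$ single-moment estimands err in the same direction, which has probability $2^{-(k-1)}$. With nuisance parameters the estimands share moments and can be strongly dependent. Indeed, when $p$ is close to $k$, the true parameter *vector* is almost never a pseudo-true value.

We establish three results for scalar targets. First, if any $p$ moments identify the target, the range misses with probability at most $2^{-(k-p)}$, and this bound is attained. Each over-identifying restriction therefore halves the worst-case error, and each nuisance parameter costs exactly one moment.

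Second, we find the worst case for every proportional enlargement of the range. It is always the problem of estimating a mean from $k-p+1$ iid normal observations. This yields intervals at any confidence level that require no choice of weights and no bound on misspecification.

Third, we remove the condition on the Jacobian and weaken rotation-invariance to sign symmetry. The range still misses with probability exponentially small in the number of moments that must be dropped to lose identification. The constants in this last result are universal, but we do not find their best values.

The set of weighted least squares coefficients was described by Gilstein and Leamer (1983). In linear IV with one endogenous regressor, its range is the falsification adaptive set of Masten and Poirier (2021). Andrews, Chen, and Tecchio (2025) relate the estimates attainable with general weights, at a given standard error, to the $J$-statistic. These results describe which estimands can be reached, while ours bound the probability that they bracket the truth. Kline (2026) conducts inference on the true parameter under exchangeable specification errors, which requires a chosen scaling of the moments and a growing number of them.

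Our analysis also relates to finite-sample inference under unknown heteroskedasticity. One approach splits the data into independent estimates, and then uses their range (Kuchibhotla, Balakrishnan, and Wasserman, 2024; see also Hartigan, 1969), a $t$-statistic (Ibragimov and Müller, 2010), or sign changes (Halkiewicz, 2026). For a generic Jacobian each piece needs $p$ moments. Splitting is then impossible when $k<2p$, and it certifies the range at the 95% level only when $k\ge 6p$. Our bound requires $k\ge p+5$. Other approaches keep a regression $t$-statistic and use either a Cauchy bound (Hansen, forthcoming) or a critical value computed for the design at hand (Pötscher and Preinerstorfer, 2025). To our knowledge, no earlier result shows that non-coverage of the range vanishes as $k-p$ grows, uniformly in $p$.

Section 2 defines the range and the priors we consider. Section 3 gives the sharp coverage results, and Section 4 treats general Jacobians and sign-symmetric priors. Proofs follow the references.

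## 2 Setting

### 2.1 Minimum Distance Model

We work in the population problem of ABC. The distribution of the data determines a vector $Y\in\mathbb R^k$ and a $k\times p$ matrix $X$ of rank $p<k$. The true parameter $\theta$ satisfies
$$Y=X\theta+\eta,$$
where the model asserts that $\eta=0$. The target is $v'\theta$ for a given $v\neq0$. A positive-definite weighting matrix $W$ defines the pseudo-true value
$$\theta_W=(X'WX)^{-1}X'WY .$$

**Example: Linear IV.** Let $Y$ and $X$ collect the reduced-form and first-stage coefficients on $k$ instruments, with $p$ endogenous regressors. Then $\eta$ is the vector of direct effects of the instruments on the outcome. △

**Example: Logit Model.** As in ABC, let $Y_i$ be the log odds of a binary outcome at covariate value $x_i$, for distinct $x_1,\dots,x_k$. The model says that log odds are affine in $x$, so $p=2$. The target is the log odds at a new value $x^*$. △

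### 2.2 The Range of Pseudo-True Values

If the model does not fit exactly, every point of $\mathbb R^p$ equals $\theta_W$ for some $W$, since we can choose an inner product that makes its residual orthogonal to the columns of $X$. We therefore consider the set $\mathcal W$ of diagonal matrices with positive diagonal entries, which reweight the moments without mixing them. The *range of pseudo-true values* is
$$R=[L,U],\qquad L=\inf_{W\in\mathcal W}v'\theta_W,\qquad U=\sup_{W\in\mathcal W}v'\theta_W .$$
It does not depend on the units of the moments. Since $\mathcal W$ is connected, every interior point of $R$ is a pseudo-true value of the target.

Let $\mathcal S$ collect the sets $S$ of $p$ moments for which the submatrix $X_S$ is nonsingular, and let $\theta_S=X_S^{-1}Y_S$ be the corresponding just-identified estimand. The following fact goes back to Jacobi (1841).

**Lemma 1.** $L=\min_{S\in\mathcal S}v'\theta_S$ *and* $U=\max_{S\in\mathcal S}v'\theta_S$.

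### 2.3 Priors

All probabilities are computed under a prior $\pi$, conditional on $X$ and before $Y$ is observed. We place no restriction on beliefs about $\theta$.

**Assumption 1.** *Under $\pi$, $\eta=\sigma W_0^{-1/2}\xi$, where $\sigma\ge0$ and $W_0\in\mathcal W$ may be random, and $\xi$ is uniform on the unit sphere and independent of $(\sigma,W_0)$.*

For fixed $W_0$, this class contains the rotation-invariant priors that ABC associate with the weighting matrix $W_0$. The researcher need not know $W_0$. Because $W_0$ may be random, the class also contains priors under which the $\eta_i$ are independent and have centered normal, $t$, or Laplace distributions with arbitrary scales.

**Example: Linear IV (Continued).** Let $p=1$ and $X=(3,1,1,1,1,1)'$, and suppose the researcher reports the ABC interval for $W=I$. Consider a reader who mainly doubts the first instrument. As the relative scale of $\eta_2,\dots,\eta_6$ goes to zero, the absolute $t$-statistic underlying that interval converges to 3. The 95% critical value is 2.57, so this reader's coverage tends to zero. The range covers with probability $31/32$ regardless of the scales. △

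## 3 Coverage under Rotation-Invariant Priors

### 3.1 The Full Parameter Vector

We begin with a benchmark, which restates a theorem of Wendel (1962).

**Lemma 2.** *Suppose any $p$ rows of $X$ are linearly independent, and Assumption 1 holds with $\sigma>0$. Then*
$$Pr_\pi\{\theta=\theta_W\text{ for some }W\in\mathcal W\}=Pr\{\mathrm{Binomial}(k-1,\tfrac12)\ge p\}.$$

This probability is below one half whenever $k<2p$. With $k=25$ and $p=20$ it is below $0.001$.

### 3.2 Scalar Targets

Say that a set of moments *identifies the target* if $v$ lies in the span of the corresponding rows of $X$.

**Assumption 2.** *Every set of $p$ moments identifies the target.*

This holds for all $v$ if any $p$ rows of $X$ are linearly independent, and hence for Lebesgue-almost every $X$. It places no bound on leverage or on the strength of identification.

**Proposition 1.** *Under Assumptions 1 and 2, each of $Pr_\pi\{v'\theta<L\}$ and $Pr_\pi\{v'\theta>U\}$ is at most $2^{-(k-p+1)}$. Hence*
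$$Pr_\pi\{v'\theta\in R\}\ \ge\ 1-2^{-(k-p)} .$$
*For every $k>p\ge1$, equality holds for some $(X,v,\pi)$ satisfying the assumptions.*

With $k=25$ and $p=20$, each coordinate of $\theta$ thus lies in its range with probability at least $31/32$, although it is very unlikely that one weighting matrix recovers all of them.

Proposition 1 also says what a robustness check establishes. The probability that every just-identified estimand has the same strict sign, while the target does not have that sign, is at most $2^{-(k-p)}$. All members of the audience agree on this bound, however much they disagree about which moments are reliable.

**Example: Logit Model (Continued).** Assumption 2 holds, and $R$ is the range of the predictions at $x^*$ from lines through two of the points $(x_i,Y_i)$. It covers with probability at least $1-2^{-(k-2)}$.

This bound is sharp for every choice of covariate values. Order the $x_i$ by increasing distance from $x^*$. For $i<j$, the line through points $i$ and $j$ puts weight $(x_j-x^*)/(x_j-x_i)>0$ on $Y_i$. Let $\eta_i=t^iZ_i$ for iid standard normal $Z_i$. As $t\to0$, the error of this line takes the sign of $Z_i$. In the limit, $R$ misses exactly when $Z_1,\dots,Z_{k-1}$ have the same sign. △

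### 3.3 Confidence Intervals at Other Levels

To obtain higher coverage we can enlarge the range. For $c\ge0$, let
$$CI_c=\big[L-c(U-L),\ U+c(U-L)\big].$$
For iid standard normal $Z_1,\dots,Z_d$, with density $\varphi$ and distribution function $\Phi$, define
$$\alpha_d(c)=Pr\Big\{\min_j Z_j>\tfrac{c}{1+c}\max_jZ_j\Big\}=d\int_0^\infty\varphi(z)\Big[\Phi(z)-\Phi\big(\tfrac{cz}{1+c}\big)\Big]^{d-1}dz .$$

**Proposition 2.** *Under Assumptions 1 and 2, $CI_c$ misses $v'\theta$ on each side with probability at most $\alpha_{k-p+1}(c)$. Moreover, for every $k>p\geq 1$ and $c\ge0$,*
$$\min_{X,v,\pi}Pr_\pi\{v'\theta\in CI_c\}=1-2\alpha_{k-p+1}(c),$$
*where the minimum is over all $(X,v,\pi)$ satisfying the assumptions.*

The required enlargement depends only on the degree of over-identification. For 95% coverage it is approximately as follows.

| $k-p$ | 1 | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|---|
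| $c$ | 5.86 | 0.82 | 0.24 | 0.04 | 0 |

**Geometric Interpretation.** Fix $p-1$ moments to pin down the nuisance parameters, and add each of the other $k-p+1$ moments in turn. The resulting estimands all lie in $R$. If they were independent, Proposition 1 would be immediate, but for a poor choice of the fixed moments they are almost perfectly correlated. We use a linear program to choose the fixed moments so that the estimands are no more likely to cluster on one side of the truth than iid normal variables. The choice depends on $W_0$. The researcher never has to make it, because $R$ contains the estimands from every choice.

**Width.** The bounds are sharp in the worst case, but they can be very conservative for a given Jacobian. In particular, $R$ is wide when some $X_S$ is nearly singular. The researcher may first discard moments, or replace disjoint groups of moments by linear combinations, using any rule based on $X$ alone. Both operations preserve Assumption 1. Reducing the model to $p+5$ moments with a rank-$p$ Jacobian satisfying Assumption 2 therefore retains coverage of at least $31/32$.

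### 3.4 Finite Samples

The proofs use only the equation $Y=X\theta+\eta$ and the conditional law of $\eta$, so $\eta$ may include sampling error. Assumption 1 holds, for instance, when specification and sampling errors are independent centered normal vectors with diagonal covariance matrices. Neither matrix need be known.

In particular, Propositions 1 and 2 are frequentist statements about linear regression with $k$ observations, $p$ regressors, and independent normal errors with unknown, unequal variances.

## 4 General Jacobians and Sign-Symmetric Priors

Assumption 2 can fail when $X$ is sparse, and the number of over-identifying restrictions then overstates the evidence about the target. Let $d$ be the smallest number of moments whose removal leaves the target unidentified. Some $p-1$ rows of $X$ form a basis together with $v$, so $d\le k-p+1$. Equality is Assumption 2.

We can also weaken Assumption 1, so that it allows any beliefs about the magnitudes $|\eta_i|$.

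**Assumption 3.** *Under $\pi$, the distribution of $\eta$ is unchanged by reversing the signs of any of its coordinates.*

**Proposition 3.** *There is a universal constant $\kappa>0$ such that, for all $X$ and $v$:*

*(i) under Assumptions 2 and 3, $Pr_\pi\{v'\theta\notin R\}\le 2e^{-(k-p+1)/8}$;*

*(ii) under Assumption 1, $Pr_\pi\{v'\theta\notin R\}\le 2e^{-(d-2)/4}$;*

*(iii) under Assumption 3, $Pr_\pi\{v'\theta\notin R\}\le 2e^{-\kappa d}$.*

Part (i) gives 95% coverage when $k-p\ge29$, and part (ii) gives it when $d\ge17$.

The exponent in part (iii) has the right order for every Jacobian. To see this, choose $\delta$ with $v'\delta\ne0$ such that $X\delta$ has $d$ nonzero entries, and let $\eta$ be $X\delta$ with independent random signs. With probability $2^{1-d}$ we have $\eta=\pm X\delta$. The model then fits perfectly, and $R$ is a single wrong point.

We conjecture that $2^{1-d}$ is the exact worst case for $R$ under Assumption 3, but have not proved this. The argument for Proposition 1 uses both rotation-invariance and Assumption 2.

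## 5 Conclusion

Readers who disagree about how to weight the moments of a misspecified model disagree about its pseudo-true value, and about the coverage of an interval built on any one weighting matrix. They can nonetheless agree that the range of pseudo-true values is likely to contain the truth. For a generic Jacobian and rotation-invariant priors, the chance that it does not is at most $2^{-(k-p)}$.

The substantive requirement is that the direction in which one moment fails is uninformative about the directions in which the others fail. A common source of bias violates it, and can move all pseudo-true values together. Where the requirement is plausible, agreement across weighting matrices is evidence about the true parameter, with an error bound that depends only on how heavily the target is over-identified.

## References

Andrews, I., H. Barnhard, and J. Carlson (2026): "True and Pseudo-True Parameters," arXiv:2604.15563.

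Andrews, I., J. Chen, and O. Tecchio (2025): "The Purpose of an Estimator Is What It Does: Misspecification, Estimands, and Over-Identification," arXiv:2508.13076.

Bednorz, W. and R. Latała (2014): "On the Boundedness of Bernoulli Processes," *Annals of Mathematics*, 180, 1167–1203.

Böröczky, K. (1987): "On an Extremum Property of the Regular Simplex in $S^d$," in *Intuitive Geometry*, North-Holland, 117–121.

Gilstein, C. Z. and E. E. Leamer (1983): "The Set of Weighted Regression Estimates," *Journal of the American Statistical Association*, 78, 942–948.

Gordon, Y. (1988): "On Milman's Inequality and Random Subspaces Which Escape Through a Mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, 84–106.

Halkiewicz, S. M. S. (2026): "Exact Inference in Fixed-Effect Regressions with Concentrated Identifying Variation," arXiv:2608.04839.

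Hansen, B. E. (forthcoming): "Jackknife Standard Errors for Clustered Regression," *Review of Economic Studies*.

Hartigan, J. A. (1969): "Using Subsample Values as Typical Values," *Journal of the American Statistical Association*, 64, 1303–1317.

Ibragimov, R. and U. K. Müller (2010): "t-Statistic Based Correlation and Heterogeneity Robust Inference," *Journal of Business & Economic Statistics*, 28, 453–468.

Jacobi, C. G. J. (1841): "De Formatione et Proprietatibus Determinantium," *Journal für die reine und angewandte Mathematik*, 22, 285–318.

Kline, P. (2026): "Repairing Locally Misspecified GMM: An Empirical Bayes Approach," arXiv:2608.23925.

Kuchibhotla, A. K., S. Balakrishnan, and L. Wasserman (2024): "The HulC: Confidence Regions from Convex Hulls," *Journal of the Royal Statistical Society, Series B*, 86, 586–622.

Marton, K. (1996): "A Measure Concentration Inequality for Contracting Markov Chains," *Geometric and Functional Analysis*, 6, 556–571.

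Masten, M. A. and A. Poirier (2021): "Salvaging Falsified Instrumental Variable Models," *Econometrica*, 89, 1449–1469.

Pötscher, B. M. and D. Preinerstorfer (2025): "Valid Heteroskedasticity Robust Testing," *Econometric Theory*, 41.

Rockafellar, R. T. (1969): "The Elementary Vectors of a Subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*, University of North Carolina Press, 104–127.

Talagrand, M. (1996): "Transportation Cost for Gaussian and Other Product Measures," *Geometric and Functional Analysis*, 6, 587–600.

Wendel, J. G. (1962): "A Problem in Geometric Probability," *Mathematica Scandinavica*, 11, 109–111.

## 6 Proofs

**Proof of Lemma 1.** By Cramer's rule and the Cauchy–Binet formula, $\theta_W$ is an average of the $\theta_S$ with weights proportional to $\det(X_S)^2\prod_{i\in S}W_{ii}$. Sending the weights on moments outside $S$ to zero gives $\theta_W\to\theta_S$. □

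**Proof of Lemma 2.** Write $X_i'$ for the rows of $X$. We have $\theta_W=\theta$ if and only if $\sum_iW_{ii}\eta_iX_i=0$. By Stiemke's alternative, no such $W\in\mathcal W$ exists if and only if some $\delta\ne0$ has $\eta_iX_i'\delta\ge0$ for all $i$.

Almost surely all $\eta_i\neq0$. At most $p-1$ of these inequalities then bind, and the corresponding rows are independent, so we can perturb $\delta$ to make all of them strict. The event is therefore that the sign vector of $\eta$ labels one of the regions cut out by the hyperplanes $X_i'\delta=0$. There are $2\sum_{j<p}\binom{k-1}{j}$ regions (Wendel, 1962), and the sign vector is uniform on $2^k$ values. □

**Preliminaries.** For $S\in\mathcal S$, let $a^S\in\mathbb R^k$ be the unique vector that vanishes outside $S$ and solves $X'a=v$. Then
$$v'\theta_S-v'\theta=(a^S)'\eta .$$
By Lemma 1, the event that $CI_c$ lies strictly above $v'\theta$ is an open cone in $\eta$. Since $\eta$ and $-\eta$ have the same law, it suffices to bound the probability of this event.

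Rescaling a moment changes neither the $\theta_S$ nor $d$. Under Assumption 1 we may therefore condition on $(\sigma,W_0)$ and take $\eta\sim N(0,I_k)$. The case $\sigma=0$ produces no miss.

Under Assumption 3 we condition on $(|\eta_1|,\dots,|\eta_k|)$. Replacing any zeros by sufficiently small positive numbers removes no sign pattern from an open event. After rescaling, we may thus take $\eta$ to be uniform on $\{-1,1\}^k$.

Having rescaled, define
$$\mathcal A=\{a\in\mathbb R^k:X'a\text{ is a multiple of }v\},$$
a subspace of dimension $k-p+1$. Let $\tau\in\mathcal A$ be the vector such that $X'a=(\tau'a)v$ for all $a\in\mathcal A$. Let $\Pi$ be the orthogonal projection onto $\mathcal A$, with columns $u_1,\dots,u_k$. Then $a_i=u_i'a$ for $a\in\mathcal A$, and $\sum_i\|u_i\|^2=k-p+1$.

We use the definition of $d$ in Section 4 through the following fact:
$$\tau\in\operatorname{span}\{u_i:i\in T\}\quad\Longrightarrow\quad\operatorname{rank}\{u_i:i\in T\}\ge d.\tag{1}$$
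To verify it, let $T_0\subseteq T$ index a basis of the span. Every $a\in\mathcal A$ that vanishes on $T_0$ has $\tau'a=0$. The moments outside $T_0$ therefore do not identify the target, so $|T_0|\ge d$.

Propositions 1 and 2 rest on a comparison inequality for the standard normal measure $\gamma$ on $\mathbb R^d$. For $\rho\in[0,1)$, let
$$\Omega=\{x\in\mathbb R^d:x_i>\rho x_j\text{ for all }i,j\}.$$
This is an open convex cone in the positive orthant, and it contains the vector of ones $\iota$.

**Lemma 3.** *Let $d\ge2$, and let $M$ be a nonsingular $d\times d$ matrix with columns $m_j$ satisfying $\sum_j\|m_j\|^2\le d$. Suppose $M'w=\iota$ for some $w$ with $\|w\|^2\le d$. Then $\gamma(MD\Omega)\le\gamma(\Omega)$ for every diagonal matrix $D$ with positive diagonal entries $D_1,\dots,D_d$.*

For $\rho=0$ and unit columns, this follows from the theorem of Böröczky (1987) that the regular simplex has the largest volume among simplices in a spherical ball. We use his method, Steiner symmetrization, with an additional averaging of $D$ that allows $\rho>0$.

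**Proof of Lemma 3.** Keep $w$ fixed. Consider all pairs $(M,D)$ such that $M'w=\iota$, $\sum_j\|m_j\|^2\le d$, $|\det M|$ equals its original value, and each $D_j$ lies between the smallest and largest of the original entries. This set is compact, and $\gamma(MD\Omega)$ is continuous on it. Among the maximizers, choose one that minimizes $\sum_j(\|m_j\|^2+D_j^2)$. It suffices to prove the bound for this pair.

*Step 1: A symmetrized pair.* Let $n=m_1-m_2$, and let $H$ be the orthogonal projection onto $n^\perp$, so that $Hm_1=Hm_2$. Define
$$\tilde m_1=Hm_1+\tfrac n2,\qquad \tilde m_2=Hm_1-\tfrac n2,\qquad\tilde m_j=Hm_j\quad(j\ge3).$$
Let $\tilde D$ replace $D_1$ and $D_2$ by their average.

Since $w'n=0$, we have $\tilde M'w=\iota$. Each column changes by a multiple of $n$, and $\tilde m_1-\tilde m_2=n$, so $\det\tilde M=\det M$. Finally,
$$\sum_j\big(\|m_j\|^2-\|\tilde m_j\|^2\big)=\frac{\frac12\big(n'(m_1+m_2)\big)^2+\sum_{j\ge3}(n'm_j)^2}{\|n\|^2},\qquad \sum_j\big(D_j^2-\tilde D_j^2\big)=\frac{(D_1-D_2)^2}{2}.\tag{2}$$
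Hence $(\tilde M,\tilde D)$ belongs to the same compact set.

*Step 2: Symmetrization does not decrease the measure.* For all $x$,
$$HMx=H\tilde Mx=(x_1+x_2)Hm_1+\sum_{j\ge3}x_jHm_j .$$
A line parallel to $n$ therefore has the same preimage under $M$ and $\tilde M$. The preimage is a line on which $s=x_1+x_2$ and $x_3,\dots,x_d$ are constant. Under both maps, length along the image is $\|n\|$ times length measured in $x_1$.

Write $z_j=x_j/D_j$. The preimage meets neither $D\Omega$ nor $\tilde D\Omega$ unless $s>0$ and $z_i>\rho z_j$ for all $i,j\ge3$, so assume these conditions. Put $l=\rho\max_{j\ge3}z_j$ and $h=\rho^{-1}\min_{j\ge3}z_j$, with $l=0$ and $h=\infty$ if $d=2$ or $\rho=0$. On the line, $x\in D\Omega$ if and only if

- $z_1>l$ and $z_2>l$;
- $z_1<h$ and $z_2<h$; and
- $z_1>\rho z_2$ and $z_2>\rho z_1$.

These conditions define three intervals for $x_1$, with lengths
$$\big(s-l(D_1+D_2)\big)_+,\qquad\big(h(D_1+D_2)-s\big)_+,\qquad\frac{s(1-\rho^2)D_1D_2}{(1+\rho)^2D_1D_2+\rho(D_1-D_2)^2}.$$
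Replacing $D$ by $\tilde D$ preserves the first two lengths and weakly increases the third. It also centers all three intervals at $x_1=s/2$, so the length of their intersection becomes the minimum of the three lengths. The new intersection is thus at least as long as the old one. Its midpoint has $x_1=x_2$, and $\tilde M$ maps this point into $n^\perp$.

Among intervals of a given length, the centered one has the largest standard normal measure. Integrating over lines parallel to $n$ gives $\gamma(\tilde M\tilde D\Omega)\ge\gamma(MD\Omega)$.

*Step 3: The maximizer.* By Step 2, $(\tilde M,\tilde D)$ is also a maximizer, so both expressions in (2) vanish. The same argument applies to any two indices. Hence $D$ is a multiple of the identity, so $D\Omega=\Omega$. Also $M'M$ has equal diagonal entries and equal off-diagonal entries. With $N=\iota\iota'/d$, we can write
$$M'M=\omega_0(I-N)+\omega_1N,\qquad\omega_0,\omega_1>0.$$
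Since $d\ge\|w\|^2=\iota'(M'M)^{-1}\iota=d/\omega_1$, we have $\omega_1\ge1$. Since the trace $(d-1)\omega_0+\omega_1$ is at most $d$, we have $\omega_0\le1$.

Let $Z\sim N(0,I_d)$ and $x=(M'M)^{-1/2}Z$. Then $x$ has the same law as $M^{-1}Z$, so $\gamma(M\Omega)=Pr\{x\in\Omega\}$. Moreover,
$$Z=\sqrt{\omega_0}\,x+(\sqrt{\omega_1}-\sqrt{\omega_0})Nx .$$
If $x\in\Omega$, then $Nx$ is a positive multiple of $\iota$, and so $Z\in\Omega$. Therefore $\gamma(M\Omega)\le\gamma(\Omega)$. □

**Proof of Propositions 1 and 2.** Since $CI_0=R$ and $\alpha_d(0)=2^{-d}$, Proposition 1 is the case $c=0$ of Proposition 2. Under Assumption 2, $\dim\mathcal A=d=k-p+1$. Take $\eta\sim N(0,I_k)$ and $\rho=c/(1+c)$.

*Step 1: Choice of moments.* Let $w$ solve the linear program
$$\max\ \tau'a\quad\text{subject to}\quad a\in\mathcal A,\quad|u_i'a|\le\|u_i\|\text{ for all }i.$$
The feasible set is nonempty and compact, and constraints with $u_i=0$ can be ignored. Since $w_i=u_i'w$,
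$$\|w\|^2\le\sum_i\|u_i\|^2=d.$$
By the optimality conditions, $\tau$ is a nonnegative combination of the outward normals of the binding constraints. By Carathéodory's theorem for cones, we can take these normals to be linearly independent. Thus, for some set $B$ of moments,
$$\tau=\sum_{j\in B}D_jm_j,\qquad D_j>0,\qquad m_j=\pm u_j/\|u_j\|,\qquad m_j'w=1.$$
By (1), $|B|\ge d$. Hence $|B|=d$, and the $m_j$ form a basis of $\mathcal A$.

*Step 2: The associated estimands.* For $j\in B$, define $a^j\in\mathcal A$ by $m_j'a^j=1/D_j$ and $m_i'a^j=0$ for $i\in B\setminus\{j\}$. Then $\tau'a^j=1$, and $a^j$ vanishes outside the $p$-element set $S_j=B^c\cup\{j\}$.

Any solution of $X'a=0$ that vanishes outside $S_j$ is a multiple of $a^j$ with $\tau'a=0$, and so is zero. Hence $S_j\in\mathcal S$ and $a^j=a^{S_j}$. Writing $\Pi\eta=\sum_{j\in B}\lambda_jm_j$, we obtain
$$v'\theta_{S_j}-v'\theta=(a^j)'\Pi\eta=\lambda_j/D_j .$$

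*Step 3: The bound.* The interval $CI_c$ lies strictly above $v'\theta$ if and only if $L-v'\theta>\rho(U-v'\theta)$. In that case, for all $i,j\in B$,
$$\lambda_i/D_i\ \ge\ L-v'\theta\ >\ \rho(U-v'\theta)\ \ge\ \rho\,\lambda_j/D_j .$$
Identify $\mathcal A$ isometrically with $\mathbb R^d$, and let $M$ have columns $m_j$. The display says that $\Pi\eta\in MD\Omega$. Since $\Pi\eta$ is standard normal on $\mathcal A$ and the $m_j$ are unit vectors, Lemma 3 bounds the probability by $\gamma(\Omega)=\alpha_d(c)$.

*Step 4: Sharpness.* Let $Y_i=\theta_1+\eta_i$ for $i\le d$, and let $Y_{d+j}=\theta_{1+j}+\eta_{d+j}$ for $1\le j<p$. Take the target to be $\theta_1$ and $\eta\sim N(0,I_k)$. Any $p$ moments include one of the first $d$, so Assumption 2 holds. Here $R=[\min_{i\le d}Y_i,\max_{i\le d}Y_i]$. The two ways to miss are disjoint, and each has probability $\alpha_d(c)$. □

Proposition 3 uses two further lemmas. The first records known transportation inequalities (Talagrand, 1996; Marton, 1996).

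**Lemma 4.** *Let $C\subseteq\mathbb R^k$ be nonempty, closed, and convex. Then*
$$Pr\{\eta\in C\}\le\exp\big(-E[\operatorname{dist}(\eta,C)^2]/q\big),$$
*where $q=2$ if $\eta\sim N(0,I_k)$ and $q=4$ if $\eta$ is uniform on $\{-1,1\}^k$.*

**Proof of Lemma 4.** Assume the probability is positive. Let $\zeta$ have the law of $\eta$ given $\eta\in C$. Its relative entropy with respect to the law of $\eta$ is $\Delta=-\log Pr\{\eta\in C\}$. In the normal case, Talagrand's inequality gives a coupling with $E\|\zeta-\eta\|^2\le2\Delta$, which proves the claim.

In the uniform case, let $\mu_i=E[\zeta_i\mid\zeta_{<i}]$. The chain rule and Pinsker's inequality give $\Delta\ge\frac12\sum_iE\mu_i^2$.

Construct $\zeta$ from $\eta$ one coordinate at a time. Using fresh randomness, set $\zeta_i=\operatorname{sign}(\mu_i)$ with probability $|\mu_i|$, and $\zeta_i=\eta_i$ otherwise. Since $\eta_i$ is independent of $\zeta_{<i}$, this gives $\zeta$ the right law. Moreover,
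$$E[\zeta_i-\eta_i\mid\eta,\zeta_{<i}]=\mu_i-|\mu_i|\eta_i,$$
which has second moment $2E\mu_i^2$. By convexity $E[\zeta\mid\eta]\in C$, so Jensen's inequality gives $E[\operatorname{dist}(\eta,C)^2]\le2\sum_iE\mu_i^2\le4\Delta$. □

Let $\mathcal K$ be the convex cone generated by the vectors $a^S$, and define the symmetric set
$$\mathcal T=\{a-b:\ a,b\in\mathcal K,\ a'b\le0,\ \|a-b\|=1\}.$$

**Lemma 5.** *Under Assumption 2, $\mathcal T$ is the unit sphere of $\mathcal A$. In general, there is a continuous odd map from the unit sphere of $\mathbb R^d$ into $\mathcal T$.*

**Proof of Lemma 5.** Call a nonzero vector of $\mathcal A$ *elementary* if its support is minimal. Say that $b$ *conforms* to $w$ if $b_iw_i>0$ whenever $b_i\ne0$. Every nonzero $w\in\mathcal A$ is a sum of elementary vectors that conform to it (Rockafellar, 1969).

If $b$ is elementary, every vector of $\mathcal A$ supported within its support is a multiple of $b$. If also $\tau'b\ne0$, the rows of $X$ in that support are therefore independent. Extending them to a set $S\in\mathcal S$ shows that $b$ is a multiple of $a^S$.

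Suppose Assumption 2 holds and $b$ is elementary. The vectors $\{u_i:b_i=0\}$ span the orthogonal complement of $b$ in $\mathcal A$, which has dimension $d-1$. By (1), $\tau'b\ne0$. Every unit vector $t\in\mathcal A$ is thus a sum of conforming multiples of the $a^S$. Grouping the positive and negative multiples gives $t=a-b$ with $a,b\in\mathcal K$ and $a_ib_i\le0$ for all $i$. This proves the first claim.

For the second, consider those subspaces $\{a\in\mathcal A:a_i=0\text{ for }i\in T\}$ that are orthogonal to $\tau$. There are finitely many, and by (1) each has codimension at least $d$ in $\mathcal A$. A generic $d$-dimensional subspace $\mathcal A_0\subseteq\mathcal A$ therefore meets them only at zero.

Let $w\in\mathcal A_0$ be nonzero. By the choice of $\mathcal A_0$, some $a\in\mathcal A$ with $\tau'a\ne0$ vanishes wherever $w$ does. Adding a small multiple of $a$ to $w$ gives a vector that has the same signs as $w$ and is not orthogonal to $\tau$. One of its conforming elementary terms is also not orthogonal to $\tau$. Hence some element of $\mathcal E=\{\pm a^S:S\in\mathcal S\}$ conforms to $w$.

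Now define
$$\psi(w)=\sum_{b\in\mathcal E}\Big(\prod_{i:\,b_i\ne0}(b_iw_i)_+\Big)b .$$
This map is continuous and odd. Its nonzero terms all conform to $w$, and there is at least one, so $\psi(w)\ne0$. Grouping terms as before shows that $\psi(w)/\|\psi(w)\|\in\mathcal T$. Restricting to the unit sphere of $\mathcal A_0$ completes the proof. □

**Proof of Proposition 3.** Let $C=\{y:a'y\ge0\text{ for all }a\in\mathcal K\}$. If $L>v'\theta$, then $\eta\in C$.

For $a,b\in\mathcal K$ and any $y$, we have $a'y\le\|a\|\operatorname{dist}(-y,C)$ and $-b'y\le\|b\|\operatorname{dist}(y,C)$. For $t=a-b$ as in the definition of $\mathcal T$, we also have $\|a\|^2+\|b\|^2\le1$. The Cauchy–Schwarz inequality and symmetry of $\mathcal T$ give
$$\sup_{t\in\mathcal T}(t'y)^2\le\operatorname{dist}(y,C)^2+\operatorname{dist}(-y,C)^2 .$$
Since $\eta$ is symmetric, Lemma 4 yields
$$Pr\{L>v'\theta\}\le\exp\Big(-\frac1{2q}E\Big[\sup_{t\in\mathcal T}(t'\eta)^2\Big]\Big).\tag{3}$$

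*Part (i).* By Lemma 5, the supremum in (3) is $\|\Pi\eta\|^2$, which has mean $k-p+1$. Setting $q=4$ gives the result.

*Part (ii).* Assume $d\ge3$, since otherwise there is nothing to prove. For a bounded set $T\subset\mathbb R^k$, write $g(T)=E\sup_{t\in T}t'Z$ with $Z\sim N(0,I_k)$.

Gordon (1988, Corollary 1.2) shows that if $T$ is a closed subset of the unit sphere and $G$ is an $n\times k$ matrix of iid standard normals, then $E\min_{t\in T}\|Gt\|\ge E\chi_n-g(T)$. Here $\chi_n$ is the length of a standard normal vector in $\mathbb R^n$. Since $\operatorname{Var}(\chi_n)\le1$, it follows that
$$E\min_{t\in T}\|Gt\|\ge\sqrt{n-1}-g(T).\tag{4}$$

Let $\mathcal T_0\subseteq\mathcal T$ be the image of the map in Lemma 5, which is compact and symmetric. By the Borsuk–Ulam theorem,
$$\text{every continuous odd map from }\mathcal T_0\text{ to }\mathbb R^n\text{ with }n<d\text{ has a zero.}\tag{5}$$
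For $T=\mathcal T_0$ and $n=d-1$, the left side of (4) is therefore zero, so $g(\mathcal T_0)^2\ge d-2$. Jensen's inequality and (3) with $q=2$ give the result.

*Part (iii).* Let $r=E\sup_{t\in\mathcal T_0}t'\eta$, with $\eta$ uniform on $\{-1,1\}^k$. By (3) and Jensen's inequality, $Pr\{L>v'\theta\}\le e^{-r^2/8}$. It remains to bound $d$ by a universal multiple of $r^2$.

Bednorz and Latała (2014, Theorem 1.1) show that, for a universal constant $K_0$, we can write $\mathcal T_0\subseteq T_1+T_2$ with
$$\sup_{t\in T_1}\|t\|_1\le\Lambda,\qquad g(T_2)\le\Lambda,\qquad\Lambda=K_0r.$$
Khintchine's inequality gives $r\ge1/2$, so taking $K_0\ge2$ ensures $\Lambda\ge1$. We may discard unused points, so that $T_2$ is bounded. Since $\mathcal T_0$ is symmetric, we may replace each $T_j$ by the closed convex hull of $\frac12(T_j-T_j)$. Both bounds are preserved, and $T_2$ is now compact, convex, and symmetric.

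The open sets $\{t:\|t-z\|_1<2\Lambda\}$, for $z\in T_2$, cover $\mathcal T_0$. Average their centers using a partition of unity, and take the odd part of the resulting function. This gives a continuous odd map $f:\mathcal T_0\to T_2$ with $\|t-f(t)\|_1\le2\Lambda$. We treat $f(t)$ and $t-f(t)$ separately.

First, let $n_1=\lfloor4\Lambda^2\rfloor+2$, so that $\sqrt{n_1-1}>2\Lambda$. Apply (4) to the set $\{2z:z\in T_2,\ \|z\|=1/2\}$. It shows that some $n_1\times k$ matrix $G$ has no null vector in this set, which is also trivially true if the set is empty. Since $T_2$ is convex and contains zero, $Gf(t)=0$ implies $\|f(t)\|<1/2$.

Second, let $h(t)$ be obtained by applying $x\mapsto\operatorname{sign}(x)\big(|x|-\frac1{8\Lambda}\big)_+$ to each coordinate of $t-f(t)$. Then $h$ is continuous and odd, and $h(t)$ has at most $n_2=\lceil16\Lambda^2\rceil$ nonzero entries. Let $V$ be an $n_2\times k$ Vandermonde matrix with distinct nodes, so that any set of at most $n_2$ columns is independent. If $Vh(t)=0$, then $h(t)=0$, and hence
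$$\|t-f(t)\|^2\le\|t-f(t)\|_\infty\,\|t-f(t)\|_1\le\tfrac14 .$$

Since $\|t\|=1$, the continuous odd map $t\mapsto(Gf(t),Vh(t))$ has no zero on $\mathcal T_0$. By (5),
$$d\le n_1+n_2\le23\Lambda^2=23K_0^2r^2.$$
The result follows with $\kappa=1/(184K_0^2)$. □
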